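# Prescribed-Time Retiming of Damped Potential-Field Motions with Smooth and Uniformly Bounded Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed-time controller for an Euler–Lagrange system can be obtained by running a conventional controller on a clock that reaches infinity at the deadline. This paper asks whether some clock keeps the torque bounded. The answer is yes for fully actuated systems under artificial-potential controllers with strict damping and arbitrary smooth gyroscopic forces, if the potential is smooth and is analytic near its critical points. Every trajectory in a compact forward-invariant set has a clock under which its path is completed at the deadline as a $C^\infty$ motion. The torque and each of its derivatives are bounded uniformly over the set. This extends Łojasiewicz's finite-length theorem from the speed to derivatives of all orders, for systems whose trajectories can oscillate forever. Polynomial examples show that the clock cannot in general be convex or independent of the initial state, and that global asymptotic stability alone does not guarantee any such clock.

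## I. Introduction

Prescribed-time control lets the user choose the instant of convergence, at the price of gains that diverge at that instant [1]. Whether the control input also diverges is therefore a basic concern. For robots among obstacles, Shakouri and Assadian [2] turn a conventional *infinite-time controller* (ITC) into a *prescribed-time controller* (PTC) by a change of time. The path is unchanged, so it remains collision-free. Their torque bound rests on a decay assumption, and they state that this assumption can be met for every asymptotically stable ITC.

The standard ITCs for this task combine an artificial potential with damping [3], [4], sometimes with gyroscopic forces [5]. Trajectories can linger arbitrarily long near the saddles created by obstacles. Convergence also need not be exponential: a task-space potential has degenerate minima when the arm is redundant or the target is a singular configuration. Time-optimal path following [6] does not settle the matter, because the minimum time along a path that turns infinitely often can be infinite. Curves admitting a parametrization with bounded second derivative are characterized in [7], and finite length is not sufficient.

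Łojasiewicz [8] proved that bounded analytic gradient trajectories have finite length. Kurdyka [9] obtained uniform length bounds, and Haraux and Jendoubi [10] treated damped second-order systems. These results give a retiming with bounded *speed*. Finer geometric information comes from the proof of Thom's gradient conjecture [11] and the recent proofs of non-oscillation by Ding [12] and by Do, Jentzen and Kuckuck [13]. Those theorems concern individual trajectories of first-order gradient flows with a symmetric metric. Non-oscillation fails once gyroscopic forces are present.

### A. Contribution of the paper

This paper proves that the motions of these ITCs can be retimed with bounds on *all* derivatives, uniformly on compact forward-invariant sets (Theorem 2). The potential must be smooth, and analytic near its critical points. The result follows from Theorem 1, which treats smooth systems $G(x)\dot x=-\nabla E(x)$ with $G+G^T>0$ under a Łojasiewicz inequality. To our knowledge, both theorems are new already for the second derivative.

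The proof subtracts a polynomial from a piece of trajectory and magnifies the remainder. Every limit of such remainders turns out to be smooth off a closed countable set. A compactness argument then shows that a slow stretch of duration $T$ splits into only $T^{o(1)}$ regular pieces, and the clock gives each piece its own share of the available time.

Several ingredients come from earlier work. Subdivision into pieces with controlled derivatives is modeled on Yomdin's reparametrization method [14]. The modified energy is that of [10], and writing a system with a strict Lyapunov function in gradient form is the theme of [15]. Lemmas 1 and 2 are estimates of Verdier type [16], with close relatives in [12, Lemmas 2.2 and 4.2]. Projecting a gradient onto a stratum follows [17], and a graph of least dimension is also used in [12, Proposition 3.1].

### B. Notation

Smooth means $C^\infty$. The Euclidean norm, and the length of an interval, are written $|\cdot|$. The letters $K$, $K_j$ and $c$ denote positive constants that may change from line to line. They never depend on the trajectory, the deadline or a sequence index $m$, except in Section IV, where the trajectory is fixed. For a curve $y$ and a compact interval $J$, let $\alpha_k(y,J)$ be the least uniform distance on $J$ from $y$ to a polynomial curve of degree at most $k$.

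## II. Preliminaries

### A. Basic Formulations and Problem Statement

On an open free space $\Omega\subset\mathbb R^n$, consider
$$M(q)\ddot q+C(\dot q,q)\dot q+g(q)=u. \tag{1}$$
Here $M$ and $g$ are smooth and $M>0$. The matrix $C$ is the Christoffel matrix, so it is linear in $\dot q$ and $C(v,q)^Tv=\frac12\nabla_q(v^TM(q)v)$. The ITC is
$$f(\dot q,q)=g(q)-\nabla U(q)-D(\dot q,q)\dot q. \tag{2}$$
The skew-symmetric part of $D$ represents gyroscopic forces.

**Assumption 1.** $U$ and $D$ are smooth, $U$ is analytic near each of its critical points, and $D+D^T>0$. The set $\mathcal X\subset\Omega\times\mathbb R^n$ is compact and forward invariant under $u=f$.

Any compact sublevel set of $U+\frac12\dot q^TM\dot q$ can serve as $\mathcal X$. Critical points may be saddles, degenerate or non-isolated.

**Definition 1.** A *clock with deadline $\tau$* is a smooth bijection $\kappa:[0,\tau)\to[0,\infty)$ with $\dot\kappa>0$ and $\dot\kappa(0)=1$.

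The class $\mathcal K_1$ of [2] also requires convexity.

**Problem 1.** For each initial state in $\mathcal X$, find a clock under which the ITC path is completed at time $\tau$, with a torque bound independent of the initial state.

### B. Mapping Strategy

The PTC of [2] equals $f$ for $t\ge\tau$, and for $t<\tau$ it is
$$u=\dot\kappa^2f(\dot q/\dot\kappa,q)+\frac{\ddot\kappa}{\dot\kappa}M(q)\dot q+(1-\dot\kappa^2)g(q). \tag{3}$$
If $q(s)$ is the ITC response, substitution shows that $\tilde q(t)=q(\kappa(t))$ is the response to (3) from the same initial state. It therefore suffices to bound the derivatives of $\tilde q$. We will do this in the following setting.

**Assumption 2.** $E$ and the invertible matrix $G$ are smooth on an open subset of $\mathbb R^\nu$, and $\mathcal X$ is a compact forward-invariant set of
$$G(x)\dot x=-\nabla E(x). \tag{4}$$
On $\mathcal X$ we have $G+G^T>0$ and, for some finite nonempty $\mathcal V\subset\mathbb R$ and some $\theta\in(\frac12,1)$,
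$$\operatorname{dist}(E,\mathcal V)^\theta\le K|\nabla E|. \tag{5}$$

By the Łojasiewicz gradient inequality [8] and compactness, (5) holds on compact sets for every smooth function that is analytic near its critical points.

### C. Semialgebraic Estimates

A family of semialgebraic sets or functions has *bounded complexity* if the ambient dimensions, and the numbers and degrees of the defining polynomials, are bounded. We use these standard facts [18]:

- Fixed first-order constructions and semialgebraic choice preserve bounded complexity.
- Off boundedly many points, a function of one variable is $C^2$, and it and its first two derivatives have locally constant signs.
- A set with empty interior lies in the zero set of a nonzero polynomial of bounded degree.
- Every semialgebraic set is a finite union of smooth cells.

**Lemma 1.** *Let $\varphi$ be a semialgebraic function of bounded complexity on a subset of $\mathbb R$. There is a nonempty set $Z$ of boundedly many points such that, at every $\sigma\notin Z$ in its domain, $\varphi$ is locally $C^1$ and $\operatorname{dist}(\sigma,Z)|\varphi'(\sigma)|\le K|\varphi(\sigma)|$.*

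*Proof.* Take a nontrivial polynomial relation $\sum_j a_j(\sigma)\varphi^j=0$ of bounded degree. Let $Z$ contain $0$, the boundary of the domain, the exceptional points of the second fact above, and the real parts of the roots of the nonzero $a_j$. Put $h=\operatorname{dist}(\sigma,Z)$ and $I=[\sigma-h/2,\sigma+h/2]$. We may assume that $\varphi\ne0$ on $I$, since otherwise it vanishes identically there.

Each nonzero $|a_j|$ varies on $I$ by a bounded factor. At every point of $I$, the two largest terms of the relation are comparable. Hence $\log|\varphi|$ takes its values in boundedly many intervals of bounded length, and continuity gives $\sup_I|\varphi|\le K|\varphi(\sigma)|$. Since $\varphi'$ is monotone on $I$, we have $h|\varphi'(\sigma)|\le4\sup_I|\varphi|$. ∎

**Lemma 2.** *Consider $C^1$ semialgebraic functions of bounded complexity on open sets.*

*(a) For such a function $H(\sigma,\pi,\xi)$ with $\sigma$ scalar, there are boundedly many semialgebraic functions $\sigma_i(\pi)$ of bounded complexity such that*
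$$\min_i|\sigma-\sigma_i(\pi)|\,|\partial_\sigma H|\le K\sum_j|\xi_j\partial_{\xi_j}H|\quad\text{on }\{H=0\}.$$

*(b) A sequence $H_m(\pi,\xi)$ has a subsequence for which there is a polynomial $P(\pi)\not\equiv0$ with the following property. For $\pi$ in any compact subset of $\{P\ne0\}$ and all large $m$,*
$$|\nabla_\pi H_m|\le K\sum_j|\xi_j\partial_{\xi_j}H_m|\quad\text{on }\{H_m=0\},$$
*where $K$ depends on the compact set.*

*Proof.* (a) Fix $\pi$. Let $R(\sigma)$ be the infimum of $\sum_j|\xi_j\partial_{\xi_j}H|/|\partial_\sigma H|$ over those $\xi$ with $H=0$ and $\partial_\sigma H\ne0$, when there are any. Given $\varepsilon>0$, choose a semialgebraic $\xi(\sigma)$ whose ratio is at most $R(\sigma)+\varepsilon$. Let $Z_\varepsilon$ contain $0$, the boundary of the domain of $R$, and the points that Lemma 1 gives for the components of $\xi$.

Differentiating $H(\sigma,\pi,\xi(\sigma))=0$ off $Z_\varepsilon$ yields $\operatorname{dist}(\sigma,Z_\varepsilon)\le K(R(\sigma)+\varepsilon)$. Let $\varepsilon\to0$ along a sequence for which the points of $Z_\varepsilon$ converge in $[-\infty,\infty]$. The finite limits form a set $Z_\pi$ of boundedly many points with $\operatorname{dist}(\sigma,Z_\pi)\le KR(\sigma)$. This is a first-order property of those points, so they can be chosen semialgebraically in $\pi$.

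(b) Apply (a) to each coordinate of $\pi$ in turn. All the resulting graphs lie in the zero set of one polynomial $P_m$ of bounded degree, whose coefficient vector we normalize to unit length. Pass to a subsequence with $P_m\to P$. A compact subset of $\{P\ne0\}$ is then eventually at a fixed positive distance from the graphs. ∎

Applied to $H_m=L_m(\pi,z)-\ell$ with $\xi=(z,\ell)$, part (b) gives
$$|\nabla_\pi L_m|\le K\big(|L_m|+|z||\nabla_zL_m|\big). \tag{6}$$

## III. Main Results

Theorem 1 concerns system (4), and Theorem 2 solves Problem 1. They rest on two lemmas and a proposition. The first lemma is the central step, and it places no bound on the coefficients of the potentials.

**Lemma 3 (Regularity of limits).** *Let $G$ be a constant matrix with $v^TGv\ge a|v|^2$, where $a>0$. Let $W_m(t,y)$ be polynomials of bounded degree. Suppose that $y_m\in C^1([0,1],\mathbb R^\nu)$ satisfy $|y_m|\le1$ and*
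$$G\dot y_m+\nabla_yW_m(t,y_m)=e_m,\qquad|e_m|\le\varepsilon_m(1+|\dot y_m|),$$
*with $\varepsilon_m\to0$. Then there is a closed countable set $Z$ such that a subsequence converges locally uniformly on $[0,1]\setminus Z$ to a smooth function.*

*Proof.* We pass to subsequences freely. For large $m$, along $y_m$,
$$|\nabla_yW_m|\le K(1+|\dot y_m|),\qquad\dot y_m^T\nabla_yW_m\le1-\tfrac a2|\dot y_m|^2.$$

*Step 1: Normalizing the energy.* Apply Lemma 2(a) to $W_m(t,y)-\sigma$. It gives a fixed number of functions $\sigma_{i,m}(t)$ such that $w_{i,m}(t)=W_m(t,y_m(t))-\sigma_{i,m}(t)$ satisfy
$$\min_i|w_{i,m}|\le K(1+|\dot y_m|). \tag{7}$$
Next apply (6) to $W_m-\sigma_{i,m}$ with $\pi=t$. We obtain a finite set $Z_0\supset\{0,1\}$ with the following property. On each compact interval $J\subset[0,1]\setminus Z_0$, for large $m$, the $\sigma_{i,m}$ are $C^1$ and
$$\dot w_{i,m}\le-\tfrac a4|\dot y_m|^2+K(1+|w_{i,m}|), \tag{8}$$
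where $K$ depends on $J$.

Thus $\operatorname{arsinh}w_{i,m}-Kt$ is nonincreasing on $J$. By Helly's theorem and a diagonal argument, $w_{i,m}$ converges pointwise in $[-\infty,\infty]$. In each component of $[0,1]\setminus Z_0$, the limit equals $+\infty$ on an initial interval and $-\infty$ on a final interval, either of which may be empty. Add their endpoints to $Z_0$. On each component, every sequence $w_{i,m}$ is now either locally bounded or locally uniformly divergent.

They cannot all diverge on an interval $J$. If they did, $\sum_i1/w_{i,m}$ would tend to zero uniformly, whereas (7) and (8) would give
$$\frac d{dt}\sum_i\frac1{w_{i,m}}\ge\frac{a|\dot y_m|^2}{4\min_iw_{i,m}^2}-o(1)\ge c.$$

Fix a component and an index $i$ for which $w_m:=w_{i,m}$ is locally bounded. Replace $W_m$ by $W_m-\sigma_{i,m}$. By (8), $\dot y_m$ is locally bounded in $L^2$. Hence $y_m\to y$ locally uniformly and $e_m\to0$ locally in $L^2$. Also, $w_m\to w$ pointwise, and $w_m-Kt$ is locally nonincreasing. So $w$ has only countably many discontinuities. Near a continuity point $t_0$, all $w_m$ with $m$ large stay close to $w(t_0)$.

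Let $\Sigma$ be the relatively closed set of points of the component near which $y$ is not smooth. It remains to prove that $\Sigma$ is countable. Suppose it is not.

*Step 2: Finding a graph.* Among semialgebraic sets containing $(t,y(t))$ for uncountably many $t\in\Sigma$, take one of least dimension. We may take it to be a smooth cell. Since $t$ is not constant on it, after reordering the coordinates of $y$ it is a graph
$$y=(p,\zeta(t,p))$$
over an open set of pairs $(t,p)$. Let $\Sigma_1\subset\Sigma$ be the corresponding uncountable set of times. By minimality:

$(*)$ A nonzero polynomial in $(t,p)$ vanishes at $(t,p(t))$ for only countably many $t\in\Sigma_1$.

Put $Y(t,p,z)=(p,\zeta(t,p)+z)$ and $\tilde W_m=W_m(t,Y)$. Near a time in $\Sigma_1$, write $y_m=Y(t,p_m,z_m)$. Apply Lemma 2(b) to $\tilde W_m(t,p,z)-w$, with $\pi=(t,p,w)$ and $\xi=z$, to obtain a polynomial $P(t,p,w)$.

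We claim that $P(t_0,p(t_0),w(t_0))=0$ whenever $t_0\in\Sigma_1$ is a continuity point of $w$. Otherwise, on a fixed interval around $t_0$ and for large $m$,
$$1\le K|z_m||\nabla_z\tilde W_m|\le K|z_m|(1+|\dot y_m|). \tag{9}$$
This is already absurd if there are no $z$ coordinates. If there are, it gives
$$\Big|\frac d{dt}\log|z_m|\Big|\le K(1+|\dot y_m|)^2,$$
and the right side is bounded in $L^1$. Since $z_m(t_0)\to0$, it follows that $z_m\to0$ uniformly on the interval. Then (9) forces $|\dot y_m|\to\infty$ uniformly, contradicting the $L^2$ bound. The claim follows.

Away from a proper algebraic set of pairs $(t,p)$, the zero set of $P$ is a finite union of smooth semialgebraic graphs over open sets. By $(*)$, one of these graphs, $w=\omega(t,p)$, satisfies $w(t)=\omega(t,p(t))$ on an uncountable set $\Sigma_2\subset\Sigma_1$.

*Step 3: Excluding quick returns to the graph.* Put $A=\partial_pY$ and $B=\partial_zY$. The matrix $A^TGA$ is invertible, so the equations
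$$\beta=\partial_tY+Ab,\qquad A^TG\beta=-\nabla_p\omega,\qquad\lambda=B^TG\beta$$
define smooth semialgebraic functions $b,\beta,\lambda$ of $(t,p)$. Blocks of dimension zero are omitted. Set
$$L_m=\tilde W_m-\omega+\lambda^Tz,\qquad\ell_m(t)=L_m(t,p_m,z_m),$$
$$v_m=\dot y_m-\beta(t,p_m)=A(\dot p_m-b)+B\dot z_m.$$

Apply (6) to $L_m$ with $\pi=(t,p)$. By $(*)$, we can choose $t_0\in\Sigma_2$ such that $(t_0,p(t_0))$ avoids the exceptional polynomial. We can also require $t_0$ to be a limit of $\Sigma_2$ from both sides, as this excludes only countably many points.

On a fixed interval around $t_0$, we have $|\dot p_m-b|+|\dot z_m|\le K|v_m|$. Substituting $\nabla_yW_m=e_m-Gv_m-G\beta$ gives
$$\nabla_zL_m=B^T(e_m-Gv_m),\qquad\nabla_pL_m=A^T(e_m-Gv_m)+O(|z_m|).$$
Therefore
$$\dot\ell_m=(\partial_t+b^T\nabla_p)L_m+v_m^T(e_m-Gv_m)+O(|z_m||v_m|).$$
By (6), the first term is at most $K(|\ell_m|+|z_m||v_m|+|z_m||e_m|)$ in absolute value. Hence
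$$\dot\ell_m\le-\tfrac a2|v_m|^2+K\big(|\ell_m|+|z_m|^2+|e_m|^2\big). \tag{10}$$

Take $t_1<t_0<t_2$ in $\Sigma_2$ with $h=t_2-t_1$ small. Then $z_m(t_1)$, $\ell_m(t_1)$ and $\ell_m(t_2)$ tend to zero. Put $R_m=\int_{t_1}^{t_2}(|\ell_m|+|z_m|^2)\,dt$. Integrating (10) over $[t_1,t]$, $[t,t_2]$ and $[t_1,t_2]$ yields
$$\sup_{[t_1,t_2]}|\ell_m|+\int_{t_1}^{t_2}|v_m|^2dt\le KR_m+o(1).$$
On the other hand, $|\dot z_m|\le K|v_m|$ gives
$$R_m\le h\sup_{[t_1,t_2]}|\ell_m|+Kh^2\int_{t_1}^{t_2}|v_m|^2dt+o(1).$$
The constants do not depend on $h$. For small $h$, these inequalities force $R_m\to0$, and so $v_m\to0$ in $L^2(t_1,t_2)$.

The limit therefore solves the smooth differential equation $\dot y=\beta(t,p)$ near $t_0$, contradicting $t_0\in\Sigma$. The union of $Z_0$ and the sets $\Sigma$ of all components is the required $Z$. ∎

**Lemma 4 (One subdivision).** *Fix $k\ge1$, a degree bound, and a compact set $\mathcal G$ of matrices with positive-definite symmetric parts. There is an integer $m_0$ with the following property. Suppose that $G\in\mathcal G$, that the polynomial $W$ obeys the degree bound, and that a $C^1$ curve $y$ satisfies*
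$$|y|\le1,\qquad|G\dot y+\nabla_yW(t,y)|\le(1+|\dot y|)/m_0\quad\text{on }[0,1].$$
*Then $[0,1]$ can be divided into at most $m_0$ intervals $J$ with*
$$\sum_J\big(|J|\,\alpha_k(y,J)\big)^{1/k}\le\tfrac12. \tag{11}$$

*Proof.* Otherwise take a counterexample $(G_m,W_m,y_m)$ for each $m$. We may assume that $G_m\to G$, so Lemma 3 applies. Let $y$ and $Z$ be as in that lemma.

Since $Z$ is compact and countable, it is covered by finitely many relatively open intervals with $\sum|J|^{1/k}<\frac18$. Merging overlapping intervals does not increase this sum, and $\alpha_k(y_m,J)\le1$ on each of them.

The rest of $[0,1]$ is compact, and $y$ is smooth near it. Cut it into $O(N)$ intervals of length at most $1/N$. By Taylor's theorem, their contribution to (11) for $y$ is $O(N\cdot N^{-(k+2)/k})$, which is below $\frac18$ for a large fixed $N$. By uniform convergence, this fixed partition satisfies (11) for all large $m$, a contradiction. ∎

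**Proposition 1 (Few regular pieces).** *Let Assumption 2 hold, and fix $K_0>0$, $\delta\in(0,1]$ and an integer $r\ge1$. There is a number $T_r$ with the following property. Suppose that a trajectory in $\mathcal X$ has diameter at most $K_0T^{-\delta}$ on an interval $I_0$ of length $T\ge T_r$. Then $I_0$ can be divided into at most $T^{1/r}$ intervals $I$ on which*
$$|x^{(j)}|\le T^{-\delta/2}|I|^{-j},\qquad1\le j\le r. \tag{12}$$

*Proof.* Put $k=10r^2$ and $\eta=T^{-2r-2}$, and choose an integer $N$ with $\delta N\ge2r+4$. Let $\hat E$ and $\hat G$ be the Taylor polynomials of degree $N$ at a point $x_0\in x(I_0)$.

Consider an interval $I\subset I_0$ with $\rho:=\alpha_k(x,I)>\eta$. Parametrize it affinely by $t\in[0,1]$, and write $x=\gamma+\rho y$, where $\gamma$ is a best polynomial approximation. Then $|y|\le1$ and $|\gamma-x_0|\le2K_0T^{-\delta}$. Markov's inequality gives $|\dot\gamma|\le KT^{-\delta}$. The function
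$$W(t,y)=|I|\rho^{-2}\hat E(\gamma+\rho y)+\rho^{-1}y^T\hat G(\gamma)\dot\gamma$$
is a polynomial whose degree is bounded in terms of $k$ and $N$. By (4),
$$G(x)\dot y+\nabla_yW=\frac{|I|}\rho(\nabla\hat E-\nabla E)(x)+\frac{\hat G(\gamma)-G(x)}\rho\,\dot\gamma.$$
The right side is bounded by
$$KT^{2r+3-\delta N}+K\big(1+T^{2r+2-\delta N}\big)T^{-\delta}\le KT^{-\delta}.$$
Moreover, $G(x)-G(x_0)=O(T^{-\delta})$. For large $T$, Lemma 4 therefore applies with $\mathcal G=G(\mathcal X)$.

Give each interval $I$ the weight $(|I|\alpha_k(x,I))^{1/k}$. We have shown that an interval with $\alpha_k(x,I)>\eta$ can be split into at most $m_0$ intervals whose total weight is at most half of its own. Starting from $I_0$, split every such interval repeatedly.

The total weight over all generations is at most twice that of $I_0$, hence at most $KT^{1/k}$. Since the speed is bounded on $\mathcal X$, an interval that is split has $|I|\ge c\eta$, so its weight is at least $c\eta^{2/k}$. There are thus at most $KT^{(4r+5)/k}$ splits. Because $(4r+5)/k<1/r$, for large $T$ the process ends with at most $T^{1/r}$ intervals. Each has $\alpha_k(x,I)\le\eta$.

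Now return to the original time variable, in which each derivative of $x$ is uniformly bounded. We use the Landau–Kolmogorov inequality: if $|F|\le\varepsilon\le1$ and $|F^{(k+1)}|\le K$ on an interval of length at least one, then $|F^{(j)}|\le K\varepsilon^{1-j/(k+1)}$.

If $|I|\ge1$, apply it to $x-\gamma$ and use Markov's inequality for $\gamma-x_0$. For $1\le j\le r$ this gives
$$|x^{(j)}|\le K\eta^{1/2}+KT^{-\delta}|I|^{-j}\le KT^{-\delta}|I|^{-j}.$$
If $|I|<1$, apply it to $x-x_0$ on $I_0$, which gives $|x^{(j)}|\le KT^{-9\delta/10}$. In both cases (12) holds for large $T$. ∎

**Theorem 1 (Dissipative flows).** *Let Assumption 2 hold and fix $\bar\tau>0$. There are constants $K_j$ such that every trajectory $x$ in $\mathcal X$ and every $\tau\in(0,\bar\tau]$ admit a clock $\kappa$ with deadline $\tau$ for which*
$$|(x\circ\kappa)^{(j)}|\le K_j\tau^{-j},\qquad j\ge1.$$
*As $t\to\tau$, all these derivatives tend to zero and $x\circ\kappa$ tends to an equilibrium.*

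*Proof.* By changing the unit of time, assume that $\bar\tau=1$. We may also assume that $x$ is nonconstant, so that $E(x(s))$ is strictly decreasing.

*Step 1: Slow stretches.* Let $\Theta$ consist of $0$ and the times at which $E$ equals an element of $\mathcal V$ or the midpoint of two consecutive elements. Its cardinality is uniformly bounded. On each component of $[0,\infty)\setminus\Theta$, the function $\varrho=\operatorname{dist}(E,\mathcal V)$ is positive and monotone.

Since $-\dot E=\dot x^TG\dot x$ and $|\dot x|$ is comparable to $|\nabla E|$, inequality (5) gives
$$\Big|\frac d{ds}\varrho^{1-2\theta}\Big|\ge c,\qquad|\dot x|\le K\Big|\frac d{ds}\varrho^{1-\theta}\Big|.$$
The first bound implies $\varrho^{1-2\theta}\ge c\operatorname{dist}(s,\Theta)$. By the second, $x$ has diameter at most $K_0T^{-\delta}$ on any interval at distance at least $T\ge1$ from $\Theta$, where $\delta=\min\{1,(1-\theta)/(2\theta-1)\}$.

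Call a dyadic interval of length $2^i$, $i\ge0$, *admissible* if $i=0$ or its distance from $\Theta$ is at least $2^i$. The maximal admissible intervals tile $[0,\infty)$, and the first tile is $[0,1]$. The parent of a tile of length $2^i$ is within $2^{i+1}$ of $\Theta$. There are therefore at most $K$ tiles of each length.

*Step 2: Sharing the time.* Take the thresholds of Proposition 1 so that $1<T_1<T_2<\cdots\to\infty$. Divide each tile of length $2^i$ using the largest $r$ with $T_r\le2^i$. If there is no such $r$, leave the tile whole.

A tile of length $2^i$ then has at most $N_i$ pieces, where $N_0=1$ and $N_i=2^{o(i)}$ is independent of the trajectory. On each of its pieces,
$$|x^{(j)}|\le K_j2^{-i\delta/2}|I|^{-j}\quad\text{for every }j\ge1. \tag{13}$$
Indeed, (12) applies when $2^i\ge T_j$, and otherwise (13) follows from the boundedness of $x^{(j)}$.

Give each such piece the share $(i+1)^{-2}N_i^{-1}$. The sum $S$ of all shares lies in $[1,K]$. Divide $[0,\tau)$ into consecutive slots, one for each piece in its natural order, of durations
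$$\tau_I=\frac\tau{S(i+1)^2N_i}.$$

*Step 3: Building the clock.* Fix a smooth $\chi\ge0$ on $[0,1]$ that equals $1$ near $0$, vanishes near $1$, and has integral $\frac14$. Fix also a smooth $\chi_0$ of integral $1$ that is positive on $(0,1)$ and flat at both ends.

Assign the slope $1$ to $t=0$. To each later junction of slots, assign the smaller of the two adjacent ratios $|I|/\tau_I$. The end slopes $a_\pm$ of every slot are then at most $|I|/\tau_I$; at $t=0$ this uses $\tau\le1$. With $\vartheta\in[0,1]$ the affine coordinate of the slot, define
$$\dot\kappa=a_-\chi(\vartheta)+a_+\chi(1-\vartheta)+\Big(\frac{|I|}{\tau_I}-\frac{a_-+a_+}4\Big)\chi_0(\vartheta),\qquad\kappa(0)=0.$$
This is a clock. It maps each slot onto its piece and satisfies $|\kappa^{(j)}|\le K_j|I|\tau_I^{-j}$ there. By (13) and the chain rule,
$$|(x\circ\kappa)^{(j)}|\le K_j2^{-i\delta/2}\tau_I^{-j}\le K_j2^{-i\delta/4}\tau^{-j}.$$
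Finally, $i\to\infty$ as $t\to\tau$, so the derivatives tend to zero. The bounded speed makes $x(s)$ converge, and the limit of a trajectory is an equilibrium. ∎

**Theorem 2 (Nominal system).** *Let Assumption 1 hold and fix $\bar\tau>0$. There are constants $K_j$ such that every initial state in $\mathcal X$ and every $\tau\in(0,\bar\tau]$ admit a clock for which the response $\tilde q$ of (1) to the PTC (3) has these properties:*

1. *It follows the ITC path and comes to rest at time $\tau$ at the limit $q_\infty$ of that path, a critical point of $U$. In particular, it avoids the obstacles, and it reaches the goal whenever the ITC does.*
2. *The motion and the torque are smooth on $[0,\infty)$, including at $t=\tau$.*
3. *For all $t\ge0$,*
$$|\tilde q^{(j)}|\le K_j\tau^{-j}\quad(j\ge1),\qquad\Big|\frac{d^j}{dt^j}\big(u-g(\tilde q)\big)\Big|\le K_j\tau^{-j-2}\quad(j\ge0).$$

*Proof.* Put $x=(q,v)$ with $v=\dot q$. Under the ITC, $\nabla U=-(C+D)v-M\dot v$. Define
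$$E=U+\tfrac12v^TMv+\varepsilon v^T\nabla U,$$
$$G=\begin{bmatrix}D+C-C^T-\varepsilon\nabla^2U&M\\-M+\varepsilon(C+D)&\varepsilon M\end{bmatrix}.$$
We have $\nabla_qE=\nabla U+C^Tv+\varepsilon\nabla^2U\,v$ and $\nabla_vE=Mv+\varepsilon\nabla U$. Substituting the expression for $\nabla U$ gives (4).

The quadratic form of $G$ at $(\xi_1,\xi_2)$ is
$$\xi_1^T(D-\varepsilon\nabla^2U)\xi_1+\varepsilon\xi_2^T(C+D)\xi_1+\varepsilon\xi_2^TM\xi_2.$$
For a small fixed $\varepsilon>0$, it is positive definite on a neighborhood of $\mathcal X$.

On $\mathcal X$ we have $|v|+|\nabla U|\le K|\dot x|\le K|\nabla E|$, and hence $|E-U|\le K|\nabla E|^2$. Since $2\theta>1$, inequality (5) for $U$ implies (5) for $E$. Theorem 1 now gives all the assertions about $\tilde q$. Those about the torque follow from $u-g=M\ddot{\tilde q}+C(\dot{\tilde q},\tilde q)\dot{\tilde q}$ and the linearity of $C$ in the velocity. ∎

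Although these trajectories may oscillate forever, the theorems limit how many oscillations can be large.

**Corollary 1 (Output assessment).** *Under Assumption 1 or 2, let $\varphi$ be a smooth scalar function of the state and let $\varepsilon>0$. For $0<\eta\le1$, every trajectory in $\mathcal X$ has at most $K\eta^{-\varepsilon}$ disjoint time intervals on which $\varphi$ rises at least $\eta$ above both of its endpoint values.*

*Proof.* Retime with $\tau=1$ and put $F=\varphi\circ x\circ\kappa$. Fix $r$ with $1/(r+1)\le\varepsilon$. Among $N\ge r$ such intervals, some $r$ lie in an interval of length $h\le1/\lfloor N/r\rfloor$. There $\dot F$ has $r$ zeros, so Rolle's theorem gives $|\dot F|\le Kh^r$. Hence $\eta\le Kh^{r+1}$, which gives the bound on $N$. ∎

Disturbances can be handled by tracking the retimed motion with a standard prescribed-time feedback of the kind introduced in [1].

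**Corollary 2 (Perturbed system).** *In the setting of Theorem 2, add a disturbance with $|d(t)|\le\bar d$ to the right side of (1). Let $\mathcal N\subset\Omega$ be a compact neighborhood of the projection of $\mathcal X$, and put $e=q-\tilde q$. For a sufficiently large fixed $\Gamma>2$, depending on $\bar d$ and $\mathcal N$, the feedback*
$$u=M(q)\Big[\ddot{\tilde q}-\frac{2\Gamma\dot e}{\tau-t}-\frac{\Gamma(\Gamma+1)e}{(\tau-t)^2}\Big]+C(\dot q,q)\dot q+g(q)$$
*keeps $q$ in $\mathcal N$, gives $(q,\dot q)\to(q_\infty,0)$ as $t\to\tau$, and satisfies $|u|\le K\tau^{-2}$ on $[0,\tau)$.*

*Proof.* With $\sigma=\tau-t$, the error obeys $\frac{d^2}{dt^2}(\sigma^{-\Gamma}e)=\sigma^{-\Gamma}M^{-1}d$ with zero initial data. As long as $q\in\mathcal N$, integration gives
$$|e|\le\frac{\bar d\,\max_{\mathcal N}\|M^{-1}\|}{(\Gamma-1)(\Gamma-2)}\,\sigma^2,\qquad|\dot e|\le K\sigma.$$
For large $\Gamma$, the first bound prevents $q$ from reaching the boundary of $\mathcal N$. The two bounds and Theorem 2 control every term of $u$. ∎

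**Remark 1.** The clock is selected from the nominal trajectory before the motion starts. Lemma 4 is proved by compactness, so the proof gives no numerical values for the constants $K_j$.

## IV. Examples

In both examples $M=I$, $C=0$, $g=0$ and $q=(\xi,z)\in\mathbb C\times\mathbb R$. We write $\xi=re^{i\phi}$.

### A. The clock cannot be convex or common to all initial states

Let $D(\dot\xi,\dot z)=((1+i)\dot\xi,\dot z)$ and take the polynomial potential
$$U=\frac{r^{18}}{18}+\frac{z^4}4-\frac{r^{10}z^2}2+r^{14}z\operatorname{Re}\xi.$$
Young's inequality gives $U\ge r^{18}/18+z^4/8-Kr^{20}$, so the origin is a strict local minimum. By the Łojasiewicz inequality, it is an isolated critical point. It is therefore asymptotically stable, and Theorem 2 applies on a compact neighborhood.

The center manifold theorem [19] gives a local invariant $C^4$ graph $\dot q=F(q)$, with $F(0)=0$, $F'(0)=0$ and $(D+F')F=-\nabla U$. Thus $F=(0,-z^3)+O(|q|^4)$ and $F'=O(z^2+|q|^3)$.

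Put $z=r^5\zeta$. In the region $|\zeta|\le2$ we have $\nabla U=O(r^{15})$ and $F'=O(r^3)$, so $DF=-\nabla U+O(r^{18})$. With $\Phi=\zeta^3-\zeta+\cos\phi$, this reads
$$\dot r=-\tfrac12r^{17}+O(r^{18}),\qquad\dot\phi=\tfrac12r^{16}+O(r^{17}),$$
$$\dot z=-r^{15}\Phi+O(r^{18}),\qquad\dot\zeta=-r^{10}\Phi+O(r^{13}).$$
For small $r$, the region is forward invariant. A trajectory in it has $r\sim(8s)^{-1/16}$ and $\phi=\frac12\int r^{16}ds+O(1)=\frac1{16}\log s+O(1)$. It spirals forever, so the conclusion of [12], [13] fails for this system.

On each half-turn during which $\cos\phi$ falls from $1$ to $-1$, we must have $|\Phi|>\frac13$ at some time. Otherwise $\zeta$ would pass from below $-1$ to above $1$. It would then visit $-1/\sqrt3$ and later $1/\sqrt3$, and between these visits $\Phi$ would fall by at least $4/(3\sqrt3)>\frac23$. Hence there are times $s_l\to\infty$, with $s_{l+1}/s_l$ bounded, such that
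$$|\dot q(s_l)|\ge c\,s_l^{-15/16}. \tag{14}$$

For a clock with inverse $\mu$, the retimed speed is $|\dot q(s)|/\dot\mu(s)$. There are two consequences.

1. If $\kappa$ is convex, then $s\dot\mu(s)\le\tau$. By (14), **every convex clock gives unbounded speed**.
2. Suppose that one clock gave a common speed bound for all initial states on this trajectory. Then $|\dot q(s+s_0)|\le K\dot\mu(s)$ for all $s_0\ge0$. By (14), $\dot\mu(s)\ge cs^{-15/16}$ for large $s$, contradicting $\int_0^\infty\dot\mu\,ds=\tau$. So **no single clock gives a uniform speed bound**.

### B. Global stability and finite length do not suffice

Let
$$X(q)=\Big(-|\xi|^2\xi+\tfrac{1+i}2z^6\xi,\ -z^9\Big),\qquad V=\frac{|\xi|^4}4+\frac{z^{10}}{10}.$$
Then $|X+\nabla V|=z^6|\xi|/\sqrt2\le|\nabla V|/\sqrt2$. Thus $X$ stays within $45^\circ$ of $-\nabla V$, which is the usual kind of hypothesis for finite length.

Use the polynomial ITC $u=X'(q)\dot q-(\dot q-X(q))$. The error $w=\dot q-X(q)$ satisfies $\dot w=-w$, and $\dot V\le-c|\nabla V|^2+|\nabla V||w|$. Since $|\nabla V|$ is positive definite and proper, the origin is globally asymptotically stable.

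Consider a solution with $w=0$, $\xi\ne0$ and $z=(8s)^{-1/8}$ for $s\ge1$. The ratio $R=z^6/r^2$ obeys $\dot R=z^6(2-R-6z^2R)$, so $R\to2$. Also $\dot\phi=z^6/2$. It follows that $r\asymp s^{-3/8}$ and $\phi\asymp s^{1/4}$. The $l$th turn has radius comparable to $l^{-3/2}$, and the path has finite length.

On that turn, $\operatorname{Re}\xi$ has an arch of height at least $cl^{-3/2}$ between consecutive zeros. With acceleration at most $K$, an arch of duration $h$ has height at most $Kh^2/8$. The turn therefore takes time at least $cl^{-3/4}$, and these times have infinite sum. **No clock gives bounded torque along this path.** The existence statement in [2] thus needs a structural hypothesis such as (2).

## V. Conclusions

For strictly damped potential-field controllers whose potential is smooth and analytic near its critical points, every path in a compact forward-invariant set can be completed at a prescribed time with smooth, uniformly bounded torque. This holds in the presence of saddles, degenerate equilibria and gyroscopic spiraling. In general the clock must depend on the initial state and must be allowed to slow down. Effective bounds on the constants, and an online rule for generating the clock, remain to be found.
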